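# Sharp Limits on the Cut-off in Dichotomous Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu (2020) admits a variable to a regression when its absolute $t$-statistic, averaged over submodels, exceeds a fixed cut-off. We determine when such a test can avoid over-fitting. It can do so only if the regressors are sufficiently collinear. With $n$ irrelevant candidates, an over-fitting probability $\alpha\in[1/n,1/2]$ requires a variance inflation factor of order $\log n\,\log(1/\alpha)$ under any weighting of the submodels, and an example attains this order. For a class of weightings that contains the Shapley, unbiased Shapley and Banzhaf values, the requirement rises to $\log^2 n$. In that class we find the least admissible cut-off with its exact constant, and the Banzhaf value attains it. We also construct designs on which Hu's main algorithm identifies the true model with probability tending to one.

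`Keywords`: variable selection; Shapley value; Banzhaf value; collinearity; over-fitting

`JEL Codes`: C12, C52, C71

## 1. Introduction

Suppose an analyst has already found every relevant regressor, and $n$ irrelevant candidates remain. A selection procedure should now stop. The algorithms of Hu (2020) make this decision by averaging each candidate's absolute $t$-statistic over submodels, with weights taken from a game-theoretic value. They compare the largest average with a conventional critical value. Hu's simulations show little over-fitting, but the accuracy levels off as the sample grows, and he suspects that the oracle properties fail. This paper asks how far better weights can improve the stopping decision, even on the most favorable design.

Two effects are at work. If the regressors are orthogonal, every submodel gives the same statistic, and the cut-off must grow like $\sqrt{2\log n}$. If they are collinear, different submodels look at the noise from different directions, so the average is more stable than any of its terms. The question is how much stability a given amount of collinearity can provide. We measure collinearity by the largest variance inflation factor $V$.

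Our approach rests on a dichotomy. In any submodel, the direction tested for variable $i$ is orthogonal either to regressor $j$ or to the full-model residual of regressor $j$, according to whether $j$ is in the submodel. This keeps the scores of different variables apart under all weights. For the usual values, a coalitional game built from projections gives a stronger separation.

We obtain three results.

1. Under arbitrary weights, a cut-off $c$ with over-fitting probability $\alpha$ requires $c^4V\gtrsim\log n\,\log(1/\alpha)$. At $c=3$, a rule using very small submodels attains this order.
2. For mixed binomial weights that do not concentrate near the empty or the full model, the least admissible cut-off is asymptotic to
$$
\mathbb E\left|\,g+2\sqrt{\frac{\log n}{1+\sqrt V}}\,\right|,\qquad g\sim\mathcal N(0,1),
$$
throughout the range $1\le V\le n^{o(1)}$.
3. On suitable designs, a fixed cut-off gives consistent selection as $n\to\infty$. This holds for the Banzhaf value and for Hu's unbiased Shapley value.

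Averaging evidence across regressions appears in Sala-i-Martin (1997). The random subspace method of Mielniczuk and Teisseyre (2014), which averages squared $t$-statistics, is the closest relative of Hu's procedure. Berk et al. (2013) study design-dependent critical values for the maximum over submodels. Fryer et al. (2021) and Zheng and Raskutti (2026) show that Shapley values can reward redundant features at the population level, whereas our concern is sampling noise. LeJeune et al. (2020, 2024) show that least squares on random subspaces acts like ridge regression, and Lemma 2 is a version of that equivalence. We know of no earlier lower bound, in terms of collinearity, on the cut-off for averaged statistics.

Section 2 defines the scores. Section 3 treats arbitrary weights, and Section 4 treats the Shapley and Banzhaf families. Section 5 turns to exact identification, and Section 6 concludes. All proofs are collected in the Supplementary Appendix.

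## 2. Scores of Candidate Predictors

Let $N=\{1,\dots,n\}$. A *design* consists of linearly independent vectors $x_1,\dots,x_n\in\mathbb R^\nu$, scaled to unit length after any intercept is removed. The response is
$$
Y=\sum_{j\in S}\zeta_jx_j+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_\nu).
$$
Let $P_T$ be the orthogonal projection onto the span of $\{x_j:j\in T\}$. For $i\notin T$, put
$$
\sigma_{i|T}=\|x_i-P_Tx_i\|,\qquad u_{i|T}=\frac{x_i-P_Tx_i}{\sigma_{i|T}}.
$$
The statistic for adding $i$ to $T$ is $\langle u_{i|T},Y\rangle$. The variance inflation factor of $i$ is $V_i=\sigma_{i|N\setminus i}^{-2}$. A design has *inflation at most $V$* if $V_i\le V$ for all $i$.

Throughout, $g$ is a standard normal variable and $m=\mathbb E|g|=\sqrt{2/\pi}$.

### 2.1 *Rules and Over-fitting*

A *rule* assigns to each $i$ a probability distribution for a random set $T\subseteq N\setminus i$, with expectation $\mathbb E_i$. It may depend on the design, but not on $Y$. The *score* of $i$ is the seminorm
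$$
Z_i(y)=\mathbb E_i\,|\langle u_{i|T},y\rangle| ,
$$
and the *over-fitting probability* at cut-off $c>0$ is
$$
\alpha(c)=\Pr\Big(\max_i Z_i(\varepsilon)>c\Big).
$$

Hu's most valuable player (MVP) algorithm accepts the variable with the largest score if that score exceeds $c$. It then repeats the step, keeping all accepted variables in every submodel. To return $S$, it must stop when the accepted set is $S$. Projecting out $S$ leaves the pure-noise problem above and does not increase any inflation factor. Thus a lower bound on $\alpha(c)$ bounds the probability of misidentification from below, with $n$ counting the irrelevant candidates.

We study the exact averages, which Hu estimates from random orderings. We also treat the error variance as known. Every submodel's variance estimate lies between $\|\varepsilon-P_N\varepsilon\|^2/\nu$ and $\|Y\|^2/(\nu-n)$. If $n+\|\mathbb EY\|^2=o(\nu)$, studentizing therefore changes all scores by a uniform factor $1+o_P(1)$. Theorems 3–5 then hold for the usual $t$-statistics as well.

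### 2.2 *Mixed Binomial Rules*

A *mixed binomial rule* draws $\eta$ from a distribution $F$ on $(0,1)$, and then puts each other variable into $T$ independently with probability $\eta$. Define
$$
\Gamma=\int\frac{dF(\eta)}{2\sqrt{\eta(1-\eta)}}.
$$
We call a sequence of such rules *balanced* if $\Gamma=n^{o(1)}$. The following values from Hu (2020) are all balanced.

| Value | Law of $\eta$ | Total weight | $\Gamma$ |
|---|---|---|---|
| Shapley | uniform | $1$ | $\pi/2$ |
| Shapley marginal gain | density $2\eta$ | $1/2$ | $\pi/2$ |
| Shapley marginal loss | density $2(1-\eta)$ | $1/2$ | $\pi/2$ |
| Unbiased Shapley | density $6\eta(1-\eta)$ | $2/3$ | $3\pi/8$ |
| Banzhaf | $\eta=1/2$ | $1$ | $1$ |

Our $c$ is Hu's critical value divided by the total weight. His Algorithm 1 uses the unbiased Shapley value. His Algorithm 2 takes $\eta=1/n$. It is covered by Section 3 but is not balanced, and its normalized cut-off grows with $n$.

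For every rule and design, Jensen's inequality gives $\mathbb Ee^{tZ_i(\varepsilon)}\le 2e^{t^2/2}$ for $t>0$. Hence $\alpha(c)\le 2ne^{-c^2/2}$, and a cut-off slightly above $\sqrt{2\log n}$ always suffices. Orthogonal designs need a cut-off of this size. The next two sections determine how much lower it can be on other designs.

## 3. Arbitrary Weights

### 3.1 *A Dichotomy Between Regressors and Residuals*

Let $y_i=u_{i|N\setminus i}$, and define
$$
L_i=\max_{\|y\|=1}Z_i(y),\qquad \ell(V)=\sqrt{\frac{2}{1+\sqrt V}}.
$$

**Lemma 1.** *Consider any rule and any design with inflation at most $V$. Let $i\notin T$ and $j\ne i$.*

*(a) $\langle u_{i|T},x_i\rangle=\sigma_{i|T}$ and $\langle u_{i|T},y_i\rangle=V_i^{-1/2}/\sigma_{i|T}$.*

*(b) If $j\in T$, then $\langle u_{i|T},x_j\rangle=0$. If $j\notin T$, then $\langle u_{i|T},y_j\rangle=0$.*

*(c) $L_i\ge\ell(V)$. Moreover, there is a unit vector $q_i$ with $Z_i(q_i)=L_i$ and $Z_i(y)\ge L_i|\langle q_i,y\rangle|$ for all $y$.*

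*Proof*: Appendix SA-1.

Part (c) gives $\alpha(c)\ge\Pr(|g|>c/\ell(V))$ at every sample size. For a fixed set of candidates with a nonsingular limiting correlation matrix, this confirms Hu's suspicion: no weighting with a bounded cut-off selects consistently.

### 3.2 *The Collinearity That a Cut-off Requires*

Define $z_\alpha$ by $\Pr(|g|>z_\alpha)=\alpha$. For $\alpha\le1/2$, the number $z_\alpha^2$ is of order $\log(1/\alpha)$.

**Theorem 1.** *Let $n\ge5$. If some rule has $\alpha(c)\le\alpha\le1/2$ on a design with inflation at most $V$, then*
$$
64\,c^4\,V\ \ge\ z_\alpha^2\,\log(n/4).
$$

*Proof*: Appendix SA-2.

The bound is a product of two logarithms, one for the error rate and one for the number of candidates. The next theorem shows that this product is the correct order.

**Theorem 2.** *There is an absolute constant $K$ with the following property. For all large $n$ and all $\alpha\in[1/n,1/2]$, there are an integer $k\le K\log(1/\alpha)$ and a design with inflation at most $K\log n\,\log(1/\alpha)$ on which the uniform rule over submodels of size $k$ has $\alpha(3)\le\alpha$.*

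*Proof*: Appendix SA-3.

Up to normalization, this rule is Hu's expected marginal loss under the uniform prior on models of size $k$. His equal-opportunity priors therefore already reach the optimal order. Tailoring the weights to individual variables cannot improve it.

**Corollary 1.** *Fix $c\ge3$. Designs with inflation at most $V_n$ and rules with $\alpha(c)\to0$ exist if and only if $V_n/\log n\to\infty$.*

Necessity follows from Theorem 1. For sufficiency, apply Theorem 2 with $\alpha=\max\{1/n,\ e^{-V_n/(K\log n)}\}$.

## 4. The Shapley and Banzhaf Families

### 4.1 *The Least Admissible Cut-off*

Let $H(x)=\mathbb E|g+x|$. On $[0,\infty)$ this function increases strictly from $m$, and $H(x)-x\to0$. Define
$$
c^*(n,V)=H\Big(\ell(V)\sqrt{2\log n}\Big).
$$

**Theorem 3.** *Fix $\theta\in(0,1)$ and let $1\le V=n^{o(1)}$. For every sequence of balanced rules and every sequence of designs with inflation at most $V$,*
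$$
\alpha\big((1-\theta)\,c^*(n,V)\big)\longrightarrow1 .
$$

*Proof*: Appendix SA-4.

### 4.2 *Attainment by the Banzhaf Value*

The examples come from rotating a prescribed spectrum. Let $2\le\kappa=n^{o(1)}$ and $d_1,\dots,d_n\in[1/\kappa,1]$. For $\eta\in(0,1)$, define $\rho=\rho(\eta)>0$ and the function $\varphi_\eta$ by
$$
\frac1n\sum_{l=1}^n\frac{d_l}{d_l+\rho}=\eta,
\qquad
\varphi_\eta(d)=\frac{1}{\sqrt{\eta(1-\eta)}}\cdot\frac{\sqrt{\rho d}}{d+\rho}. \tag{1}
$$
A quantity is *negligible* if it is $O(\kappa^{B}n^{-b})$ for fixed constants $B,b>0$. Write $e_i$ for the coordinate vectors, and $\mathbb E_{i,\eta}$ for the expectation under the binomial rule with parameter $\eta$.

**Lemma 2.** *For large $n$, there is a symmetric matrix $C$ with eigenvalues $d_1,\dots,d_n$ such that, in the design formed by the normalized columns of $C^{1/2}$, the quantities*
$$
\mathbb E_{i,\eta}\,\langle u_{i|T}-\varphi_\eta(C)e_i,\ y\rangle^2
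\qquad\text{and}\qquad
\mathbb E_{i,\eta}\,|\langle u_{i|T},x_j\rangle|
$$
*are negligible, uniformly over $i\ne j$, unit vectors $y$, and $\eta\in[1/\kappa,1-1/\kappa]$.*

*Proof*: Appendix SA-5.

The tested direction thus has a deterministic part, and its remainder has almost no variance along any fixed vector. With two distinct eigenvalues, the deterministic part can be made as short as Lemma 1 allows.

**Theorem 4.** *Let $1\le V=n^{o(1)}$. There are designs with inflation at most $V$ on which the Banzhaf rule satisfies*
$$
\alpha\big((1+\theta)\,c^*(n,V)\big)\longrightarrow0\qquad\text{for every fixed }\theta>0 .
$$

*Proof*: Appendix SA-6.

For $c>m$, let $h_c>0$ solve $H(h_c)=c$. Solving $c^*(n,V)=c$ for $V$ in Theorems 3 and 4 gives the threshold for a fixed cut-off.

**Corollary 2.** *Fix $c>m$. If balanced rules achieve $\alpha(c)\to0$ on designs with inflation at most $V$, then*
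$$
V\ \ge\ (1-o(1))\,\frac{16\log^2n}{h_c^4}.
$$
*For every fixed $\theta>0$, the Banzhaf rule achieves $\alpha(c)\to0$ on some designs with inflation at most $(1+\theta)\,16\log^2n/h_c^4$.*

Comparing the two corollaries shows that balanced rules need almost quadratically more collinearity than the best rules on small submodels.

## 5. Exact Identification

A low over-fitting probability would mean little if the relevant variables were also missed. The rotated designs avoid this problem.

**Theorem 5.** *Fix an integer $s$, a cut-off $c>m$, and $\theta>0$. In each case below, there are designs with inflation at most $V$ on which the MVP algorithm returns $S$ with probability tending to one. The convergence is uniform over all $S$ with $|S|\le s$ and all coefficients obeying the stated bound.*

*(i) The Banzhaf rule, with $V=(1+\theta)\,16\log^2n/h_c^4$ and $\min_{j\in S}|\zeta_j|\ge6cV^{1/4}$.*

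*(ii) The unbiased Shapley rule, with $V=\exp\big(20\sqrt{\log n}/(c-m)\big)$ and $\min_{j\in S}|\zeta_j|\ge3c\sqrt V$.*

*Proof*: Appendix SA-7.

In (i), the required coefficients have order $\sqrt{\log n}$, which every method needs on an orthogonal design. Part (ii) is Hu's Algorithm 1 with exact averaging. All of his suggested critical values give $c>m$. The algorithm can therefore select consistently on a growing pool of candidates without any adjustment for multiplicity.

## 6. Conclusions

Averaging over submodels can replace a growing critical value, but only to the extent that collinearity permits. With arbitrary weights, the inflation factor must grow faster than $\log n$, and this is sufficient for suitable rules and designs. With balanced weights, the threshold is $16\log^2n/h_c^4$, and the Banzhaf value reaches it.

These results locate the best possible case under Gaussian errors. The examples are probabilistic constructions, and they do not suggest that collinearity makes weak signals easier to detect.

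One gap remains. Theorem 3 is sharp for the balanced class, but we have not shown that it is sharp for each member. For the unbiased Shapley value, the least inflation that allows a fixed cut-off lies between order $\log^2n$ and $\exp(O(\sqrt{\log n}))$.

---

# Supplementary Appendix

We use four standard inequalities. The first three are in Boucheron et al. (2013), and the last is in Meckes (2019, Chapter 5).

- *Gaussian concentration.* If $f$ is $L$-Lipschitz, then $\Pr(f(\varepsilon)-\mathbb Ef(\varepsilon)\ge t)\le e^{-t^2/(2L^2)}$.
- *Bounded differences.* If changing any one of $M$ independent inputs changes $f$ by at most $a$, then $\Pr(|f-\mathbb Ef|\ge t)\le2e^{-2t^2/(Ma^2)}$.
- *Efron–Stein.* For a binomial random set $T$ with parameter $\eta$, we have $\operatorname{Var}f(T)\le(1-\eta)\,\mathbb E\sum_{j\in T}(f(T)-f(T\setminus j))^2$.
- *Concentration on $SO(n)$.* If $O$ is Haar distributed and $f$ is $L$-Lipschitz for the Hilbert–Schmidt norm, then $\Pr(|f(O)-\mathbb Ef(O)|\ge t)\le2e^{-(n-2)t^2/(24L^2)}$.

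Rescaling columns changes neither the vectors $u_{i|T}$ nor the inflation factors. The law of the scores depends on the design only through its Gram matrix. We may therefore build examples from unnormalized columns in any convenient dimension.

### SA-1. Proof of Lemma 1

The first identity in (a) holds because $x_i-P_Tx_i$ is orthogonal to $P_Tx_i$. The vector $y_i$ is orthogonal to every column except $x_i$. Hence
$$
\langle x_i-P_Tx_i,\,y_i\rangle=\langle x_i,y_i\rangle=V_i^{-1/2},
$$
which gives the second identity.

For (b), $u_{i|T}$ is orthogonal to the columns in $T$. It also lies in the span of the columns in $T\cup i$, and this span is orthogonal to $y_j$ when $j\notin T\cup i$.

For (c), part (a) and the arithmetic–geometric mean inequality give $Z_i(x_i+y_i)\ge2V_i^{-1/4}$. Since $\|x_i+y_i\|^2=2+2V_i^{-1/2}$, we obtain $L_i\ge\ell(V_i)\ge\ell(V)$.

Let $q_i$ maximize $Z_i$ on the unit sphere. A supporting functional at $q_i$ is a vector $a$ with $\langle a,q_i\rangle=L_i$ and $|\langle a,y\rangle|\le Z_i(y)$ for all $y$. Then $\|a\|\le L_i$, which forces $a=L_iq_i$. ∎

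### SA-2. Proof of Theorem 1

Let $Z=\max_iZ_i$, which is again a seminorm. By Lemma 1(c), $\Pr(L_i|g|>c)\le\alpha$. Thus $L_i\le c/z_\alpha$ for every $i$.

Fix $i\ne j$, and write $\sigma=\langle u_{i|T},x_i\rangle$ and $\sigma'=\langle u_{i|T},y_i\rangle$. These are positive, with $\sigma\sigma'\ge V^{-1/2}$ and $\mathbb E_i(\sigma+\sigma')\le2L_i$. Lemma 1(b) and Jensen's inequality give
$$
\begin{aligned}
Z(x_i-x_j)+Z(y_i-y_j)
&\ge\mathbb E_i\big[\sigma\,1_{j\in T}+\sigma'\,1_{j\notin T}\big]\\
&\ge\mathbb E_i\frac{\sigma\sigma'}{\sigma+\sigma'}
\ \ge\ \frac1{2L_i\sqrt V}\ \ge\ \frac{z_\alpha}{2c\sqrt V}.
\end{aligned}\tag{A.1}
$$

We finish with the translation argument used for the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). The symmetric set $D=\{Z\le c\}\times\{Z\le c\}\subseteq\mathbb R^{2\nu}$ has standard Gaussian measure at least $1/4$. Put $p_i=(x_i,y_i)$ and take any $t>8c^2\sqrt V/z_\alpha$.

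If $D+tp_i$ met $D+tp_j$, the left side of (A.1) would be at most $4c/t$, a contradiction. So the $n$ translates are disjoint.

Translating a symmetric set by $p$ multiplies its Gaussian measure by $e^{-\|p\|^2/2}$ times an average of $\cosh\langle p,\cdot\rangle$, and that average is at least one. As $\|p_i\|^2=2$, each translate has measure at least $e^{-t^2}/4$. Hence $t^2\ge\log(n/4)$. Letting $t$ decrease to $8c^2\sqrt V/z_\alpha$ proves the theorem. ∎

### SA-3. Proof of Theorem 2

**Part I: The design.** Set
$$
r=\lceil200\log(3/\alpha)\rceil,\qquad k=r-3,\qquad \delta^{-2}=3600\,r\log n .
$$
For large $n$ we have $r\le300\log n$, so $\delta^2r^2\le0.1$. Draw $f_1,\dots,f_n$ independently and uniformly from the unit sphere of $\mathbb R^r$. Use the columns $(f_i,\delta e_i)\in\mathbb R^r\times\mathbb R^n$.

Every residual of column $i$ retains its coordinate $\delta$. The inflation is therefore at most $1+\delta^{-2}\le K\log n\,\log(1/\alpha)$.

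Fix $i$ and a set $T\not\ni i$ of size $k$. Let $\sigma\ge\delta$ be the length of the residual of the unnormalized column $i$ on $T$. Write
$$
u_{i|T}=(h,\ ae_i+b),
$$
where $h\in\mathbb R^r$, $a=\delta/\sigma$, and $b$ is supported on $T$. Taking the inner product with column $i$ gives
$$
\langle h,f_i\rangle=\sigma-\delta^2/\sigma\in[0,\sigma]. \tag{A.2}
$$

**Part II: Moments over the random design.** The squared distance from a uniform unit vector to a fixed subspace of codimension $p>2$ has law $\mathrm{Beta}(p/2,(r-p)/2)$. Its mean is $p/r$, and the mean of its reciprocal is $(r-2)/(p-2)$.

Let $M$ be the matrix with columns $f_j$, $j\in T$. Let $\beta$ be the least squares coefficient vector of $f_i$ on $M$, and put $\Delta=\|f_i-M\beta\|$. Then
$$
\Delta^2\le\sigma^2\le\Delta^2+\delta^2(1+\|\beta\|^2).
$$
Here $\Delta$ is a distance to a subspace of codimension $3$. Each diagonal entry of $(M^\top M)^{-1}$ is the reciprocal of a squared distance to a subspace of codimension $4$. Hence
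$$
\mathbb E\|\beta\|^2=\frac1r\,\mathbb E\operatorname{tr}(M^\top M)^{-1}=\frac{k(r-2)}{2r}\le r-1 .
$$
It follows that
$$
\mathbb E\sigma^2\le\frac3r+\delta^2r\le\frac{3.1}r,
\qquad
\mathbb Ea\le\delta\sqrt r=\frac1{60\sqrt{\log n}} .
$$
By rotation invariance, both bounds also hold conditionally on $f_i$.

The matrix $\mathbb E[hh^\top\mid f_i]$ has trace at most one and is invariant under orthogonal maps fixing $f_i$. Its eigenvalue on $f_i^\perp$ is thus at most $1/(r-1)$. By (A.2), its eigenvalue along $f_i$ is at most $3.1/r$.

**Part III: Fixing the design.** Now average over $T$. Replacing one $f_j$, $j\ne i$, changes $\mathbb E_ia$ and each entry of $\mathbb E_i[hh^\top]$ by at most $2k/(n-1)$. By bounded differences and a union bound, with probability tending to one all these quantities are within $n^{-1/3}$ of their conditional means. We may therefore fix a design in which, for every $i$,
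$$
\mathbb E_i[hh^\top]\preceq\frac{3.3}r\,I,\qquad \mathbb E_ia\le\frac1{30\sqrt{\log n}} .
$$

**Part IV: The scores.** Split the noise as $(\varepsilon',\varepsilon'')\in\mathbb R^r\times\mathbb R^n$. Then
$$
Z_i(\varepsilon)\le\sqrt{\frac{3.3}r}\,\|\varepsilon'\|+\frac{|\varepsilon_i''|}{30\sqrt{\log n}}+\mathbb E_i|\langle b,\varepsilon''\rangle| .
$$

The first term does not depend on $i$. It is at most $2$ unless $\|\varepsilon'\|>1.1\sqrt r$, an event of probability at most $e^{-r/200}\le\alpha/3$.

The second term is at most $0.1$ for all $i$, except with probability at most $2n^{-7/2}$.

The third term has mean at most $m<0.8$. Since $\langle b,y\rangle^2\le\sum_{j\in T}\langle e_j,y\rangle^2$, its Lipschitz constant is at most $\sqrt{k/(n-1)}$. So it is at most $0.9$ for all $i$, except with probability at most $ne^{-(n-1)/(200k)}$.

Because $\alpha\ge1/n$, the three exceptional probabilities sum to at most $\alpha$ for large $n$. ∎

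### SA-4. Proof of Theorem 3

Write $\ell=\ell(V)$, $c^*=c^*(n,V)$ and $c=(1-\theta)c^*$. Take the vectors $q_i$ from Lemma 1.

**Part I: Many of the $q_i$ are nearly orthogonal.** Fix a unit vector $y$ and consider the game $v(T)=\|P_Ty\|^2\in[0,1]$. Its marginal contributions are $\langle u_{i|T},y\rangle^2$. The value that the rule assigns to player $i$ therefore satisfies
$$
\psi_i=\mathbb E_i\langle u_{i|T},y\rangle^2\ \ge\ Z_i(y)^2\ \ge\ \ell^2\langle q_i,y\rangle^2 .
$$

We bound $\psi$ by the usual first-level Fourier argument (O'Donnell, 2014). Let $R\subseteq N$ be binomial with parameter $\eta$, and let $\psi_i(\eta)$ be the corresponding binomial value. The variables $(1_{i\in R}-\eta)/\sqrt{\eta(1-\eta)}$ are centered and orthonormal. Their covariances with $v(R)$ are $\sqrt{\eta(1-\eta)}\,\psi_i(\eta)$. Bessel's inequality gives
$$
\eta(1-\eta)\sum_i\psi_i(\eta)^2\le\operatorname{Var}v(R)\le\tfrac14 .
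$$
Integrating over $\eta$ with Minkowski's inequality yields $\sum_i\psi_i^2\le\Gamma^2$. Since $\ell^{-4}\le V$,
$$
\sum_i\langle q_i,y\rangle^4\le\Gamma^2V .
$$

Take $y=q_j$. At most $\Gamma^2V\log^8n=n^{o(1)}$ indices $i$ satisfy $|\langle q_i,q_j\rangle|>\log^{-2}n$. A greedy choice produces $I\subseteq N$ with
$$
|I|=n^{1-o(1)},\qquad|\langle q_i,q_j\rangle|\le\log^{-2}n\quad\text{for distinct }i,j\in I. \tag{A.3}
$$

**Part II: A shift along $q_i$ raises the score of $i$.** The function $H$ is even and convex, and $H(x)\ge|x|$. For $0<a\le1$ it also satisfies $H(ax)=a\,\mathbb E|x+g/a|\ge aH(x)$.

Put $t=(1-\theta/2)\sqrt{2\log n}$. By Jensen's inequality,
$$
\mathbb EZ_i(\varepsilon+tq_i)=\mathbb E_iH\big(t|\langle u_{i|T},q_i\rangle|\big)\ge H(tL_i).
$$
Since $L_i\ge\ell$, we have $H(tL_i)\ge(1-\theta/2)c^*$, and hence $c\le(1-\theta/2)H(tL_i)$. The mean above thus exceeds $c$ by at least $\theta H(tL_i)/2\ge\theta tL_i/2$. As $Z_i$ is $L_i$-Lipschitz,
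$$
\Pr\big(Z_i(\varepsilon+tq_i)\le c\big)\le e^{-\theta^2t^2/8}\longrightarrow0 . \tag{A.4}
$$

**Part III: Pure noise contains such a shift.** We use a truncated second moment, as in sparse detection (e.g., Arias-Castro et al., 2011). Let $g_i=\langle q_i,\varepsilon\rangle$ and
$$
W=\frac1{|I|}\sum_{i\in I}e^{tg_i-t^2/2}\;1\big\{Z_i(\varepsilon)>c,\ g_i\le t+\sqrt t\,\big\}.
$$
The exponential is the density of the law of $\varepsilon+tq_i$ relative to that of $\varepsilon$. So (A.4) gives $\mathbb EW\to1$.

The square of each summand has expectation at most $e^{t^2/2+t^{3/2}}$. The product of two distinct summands has expectation at most $e^{t^2\langle q_i,q_j\rangle}$. By (A.3),
$$
\mathbb EW^2\le\frac{e^{t^2/2+t^{3/2}}}{|I|}+e^{t^2/\log^2n}=1+o(1).
$$
Therefore $\alpha(c)\ge\Pr(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\to1$. ∎

### SA-5. Proof of Lemma 2

We write $\approx$ for equality up to a negligible error, measured in Euclidean norm for vectors.

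**Part I: Choosing the rotation.** Let $C=O\operatorname{diag}(d_1,\dots,d_n)O^\top$, with $O$ Haar distributed on $SO(n)$. For $U\subseteq N$, let $G^U$ be the inverse of the principal submatrix $C_{UU}$, padded with zeros. Then $\|G^U\|\le\kappa$, and $1\le G^U_{jj}\le\kappa$ for $j\in U$. Block inversion gives
$$
G^U-G^{U\setminus j}=\frac{G^Ue_je_j^\top G^U}{G^U_{jj}},\qquad j\in U. \tag{A.5}
$$

A diagonal matrix commutes with coordinate reflections, so the law of $C$ is invariant under all orthogonal conjugations. Consequently, the mean of $G^U_{jl}$ is $\bar G_{|U|}1_{j=l\in U}$ for some numbers $\bar G_t\in[1,\kappa]$. The trace of (A.5) lies in $[0,\kappa]$, and so
$$
|\bar G_{t+1}-\bar G_t|\le\frac{\kappa}{t+1}. \tag{A.6}
$$

Each entry of $G^U$ is a $2\kappa^2$-Lipschitz function of $O$. Call $U$ *irregular* if some entry differs from its mean by more than $n^{-1/4}$. By concentration on $SO(n)$, a given $U$ is irregular with probability at most $\exp(-n^{1/2-o(1)})$. By Markov's inequality and a union bound over sizes, we can fix $O$ so that at most a fraction $n^{-2}$ of the sets of each size are irregular. Among the sets of a given size that contain a given $i$, the fraction is then at most $1/n$.

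Fix $i$ and $\eta\in[1/\kappa,1-1/\kappa]$. From now on, $\mathbb E$ means $\mathbb E_{i,\eta}$. Put $U=T\cup i$ and $\bar G=\bar G_{\lceil\eta n\rceil}$. Except with probability $O(n^{-1/2})$, the size of $U$ is within $n^{3/4}$ of $\eta n$. Together with (A.6), this yields
$$
\mathbb E\max_{j,l}\big|G^U_{jl}-\bar G\,1_{j=l\in U}\big|^2\approx0. \tag{A.7}
$$

**Part II: Fluctuations.** Let $b^U=G^Ue_i$. This vector is supported on $U$, and $Cb^U$ agrees with $e_i$ on $U$. Hence
$$
u_{i|T}=\frac{C^{1/2}b^U}{\sqrt{G^U_{ii}}}. \tag{A.8}
$$
For $j\in T$, (A.5) gives
$$
b^U-b^{U\setminus j}=G^Ue_j\,\frac{G^U_{ji}}{G^U_{jj}} . \tag{A.9}
$$
By Efron–Stein and (A.7), every unit vector $y$ satisfies
$$
\operatorname{Var}\langle b^U,y\rangle
\le\mathbb E\sum_{j\in T}(G^Uy)_j^2\,(G^U_{ji})^2
\le\kappa^2\,\mathbb E\max_{j\ne i}(G^U_{ji})^2\approx0. \tag{A.10}
$$

**Part III: The mean.** Apply $e_j^\top C$ to (A.9). For $j\in T$, this gives $(Cb^{U\setminus j})_j=-b^U_j/G^U_{jj}$, while $(Cb^U)_j=0$. Pairing each set that contains $j$ with the set obtained by deleting $j$, we find
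$$
\mathbb E(Cb^U)_j=-\frac{1-\eta}\eta\,\mathbb E\Big[\frac{b^U_j}{G^U_{jj}};\ j\in U\Big],\qquad j\ne i. \tag{A.11}
$$
The same pairing gives $\mathbb E|(Cb^U)_j|\le\kappa\,\mathbb E|G^U_{ji}|\approx0$. The columns of $C^{1/2}$ have length at least $\kappa^{-1/2}$, so (A.8) now proves the second assertion of the lemma.

In coordinate $i$, we have $(Cb^U)_i=b_i^U/G_{ii}^U=1$. Put $\rho'=(1-\eta)/(\eta\bar G)$. In these identities, replace every $G^U_{jj}$ by $\bar G$. The resulting error vector has norm at most $\kappa\,\mathbb E\big[\|b^U\|\max_{j\in U}|G^U_{jj}-\bar G|\big]\approx0$. Thus $(C+\rho'I)\,\mathbb Eb^U\approx e_i/\eta$, and
$$
\mathbb Eb^U\approx\eta^{-1}(C+\rho'I)^{-1}e_i . \tag{A.12}
$$

The $i$-th coordinate of the left side is $\mathbb EG^U_{ii}\approx\bar G$, and $\rho'$ does not depend on $i$. Averaging this coordinate over $i$ gives
$$
\frac1n\sum_l\frac{\rho'}{d_l+\rho'}\approx1-\eta .
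$$
By (1), $\rho$ solves this equation exactly. Both $\rho$ and $\rho'$ lie in $[\kappa^{-2},\kappa]$, where the left side has derivative at least $1/(4\kappa^3)$. Hence $\rho'\approx\rho$.

Finally, $1/(\eta\sqrt{\bar G})=\sqrt{\rho'/(\eta(1-\eta))}$. So (A.12) gives $C^{1/2}\,\mathbb Eb^U/\sqrt{\bar G}\approx\varphi_\eta(C)e_i$. Combining this with (A.7), (A.8) and (A.10) proves the first assertion. ∎

### SA-6. Proof of Theorem 4

**Part I: The design.** Choose positive $d_+,d_-$ with $d_++d_-=1$ and $d_+d_-=1/(4V)$. Apply Lemma 2 with $\kappa=4V$, giving these eigenvalues multiplicities $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Then $C^{-1}=4V(I-C)$, so
$$
V_i=C_{ii}(C^{-1})_{ii}=4V\,C_{ii}(1-C_{ii})\le V .
$$

At $\eta=1/2$, the number $\rho_0=\sqrt{d_+d_-}$ solves (1) within $1/n$. By the derivative bound in SA-5, $\rho\approx\rho_0$. For both eigenvalues,
$$
\frac{4\rho_0d_\pm}{(d_\pm+\rho_0)^2}=\frac{4\rho_0}{1+2\rho_0}=\ell(V)^2 .
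$$

Put $a_i=\varphi_{1/2}(C)e_i$ and $\xi=u_{i|T}-a_i$. There is a negligible $\omega>0$ such that, for every $i$,
$$
\|a_i\|\le\ell(V)+\omega,\qquad\mathbb E_i|\langle\xi,y\rangle|\le\omega\|y\|\quad\text{for all }y. \tag{A.13}
$$

**Part II: The scores.** Let $x=(\ell(V)+\omega)\sqrt{2\log n}$. Since $n\Pr(|g|>\sqrt{2\log n})\to0$, we have $\max_i|\langle a_i,\varepsilon\rangle|\le x$ with probability tending to one. On that event, convexity gives
$$
Z_i(\varepsilon)\le\max_\pm f_i^\pm(\varepsilon),
\qquad\text{where }\ f_i^\pm(\varepsilon)=\mathbb E_i\big|\pm x+\langle\xi,\varepsilon\rangle\big| .
$$

Each $f_i^\pm$ is $\omega$-Lipschitz by (A.13). The identity $\|a_i+\xi\|=1$ implies $\|\xi\|\le1+|\langle a_i,\xi\rangle|$. The map $t\mapsto\mathbb E|x+tg|$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. Thus $\mathbb Ef_i^\pm(\varepsilon)\le H(x)+2\omega$ for large $n$.

Gaussian concentration and a union bound over the $2n$ functions show that, with probability tending to one,
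$$
\max_iZ_i(\varepsilon)\le H(x)+2\omega+2\omega\sqrt{\log n}=c^*(n,V)+o(1). \tag{A.14}
$$
As $c^*(n,V)\ge m$, the theorem follows. ∎

### SA-7. Proof of Theorem 5

When the accepted set is $A\subseteq S$, the score of $i\notin A$ is
$$
Z_i^A(y)=\mathbb E_i|\langle u_{i|T\cup A},y\rangle| .
$$
Let $L_i^A$ be its Lipschitz constant. Given $\eta$, the set $T\cup A$ has the law of $T$ conditioned on $T\supseteq A$. For $\eta\ge1/\kappa$, this event has probability at least $\kappa^{-s}$. Both quantities in Lemma 2 are expectations of nonnegative variables, so they remain negligible when $T$ is replaced by $T\cup A$.

In each case we find $\tau>0$ such that, uniformly over $A\subseteq S$ and distinct $i,j\notin A$,
$$
\Pr\Big(\max_{i\notin A}Z_i^A(\varepsilon)>c\Big)\to0,\qquad Z_j^A(x_j)\ge\tau,\qquad Z_i^A(x_j)=o(\tau). \tag{A.15}
$$
For the middle inequality, we use a consequence of Lemma 1(a) and the Cauchy–Schwarz inequality:
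$$
Z_j^A(x_j)\ \ge\ \frac{V^{-1/2}}{Z_j^A(y_j)}\ \ge\ \frac{V^{-1/2}}{L_j^A}. \tag{A.16}
$$

**Part I: The Banzhaf rule.** Use the design of SA-6. Its bounds (A.13) and (A.14) hold for $Z_i^A$ as well. Since $c^*(n,V)\to H\big((1+\theta)^{-1/4}h_c\big)<c$, the first claim of (A.15) follows.

By (A.13), $L_j^A\le\ell(V)+2\omega\le2V^{-1/4}$ for large $n$. So (A.16) allows $\tau=V^{-1/4}/2$. The last claim of (A.15) follows from Lemma 2.

**Part II: The unbiased Shapley rule.** Apply Lemma 2 with $\kappa=V$ and $d_l=V^{-l/n}$. The inflation is at most $V$, because $C_{ii}\le1$ and $(C^{-1})_{ii}\le V$. By (1),
$$
\Big|\frac{d\eta}{d\log\rho}\Big|=\frac1n\sum_l\frac{d_l\rho}{(d_l+\rho)^2}\le\frac1{\log V}+\frac1{4n}.
$$
Indeed, the summand is a unimodal function of $\log d_l$, with integral $1$ and maximum $1/4$, sampled at spacing $(\log V)/n$.

We have $6\sqrt{\eta(1-\eta)}\le3$ and $\int_0^\infty\frac{\sqrt{\rho d}}{d+\rho}\,\frac{d\rho}\rho=\pi$. Therefore, for every $d>0$,
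$$
\int\varphi_\eta(d)\,dF(\eta)\le3\pi\Big(\frac1{\log V}+\frac1{4n}\Big). \tag{A.17}
$$

Let $o_1,\dots,o_n$ be an orthonormal eigenbasis of $C$. For a unit vector $y$,
$$
|\langle\varphi_\eta(C)e_i,y\rangle|\le\sum_l\varphi_\eta(d_l)\,|\langle o_l,e_i\rangle\langle o_l,y\rangle| ,
$$
and the coefficients $|\langle o_l,e_i\rangle\langle o_l,y\rangle|$ sum to at most one. The integral of the left side against $F$ thus obeys the bound in (A.17).

Values of $\eta$ outside $[1/V,1-1/V]$ have $F$-probability at most $6/V^2$. Lemma 2 now gives $L_i^A\le10/\log V$ for large $n$.

Each $Z_i^A(\varepsilon)$ has mean $m$. By Gaussian concentration, except with probability at most $n^{-1/8}$,
$$
\max_{i\notin A}Z_i^A(\varepsilon)\le m+\frac{15\sqrt{\log n}}{\log V}=m+\tfrac34(c-m)<c .
$$
Since $L_j^A\le1$, (A.16) allows $\tau=V^{-1/2}$. By Lemma 2, $Z_i^A(x_j)$ is at most $6/V^2$ plus a negligible term, which is $o(\tau)$. This proves (A.15).

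**Part III: Running the algorithm.** There are at most $2^s$ subsets $A\subseteq S$. So, with probability tending to one, $Z_i^A(\varepsilon)\le c$ for all such $A$ and all $i\notin A$. Work on this event.

Suppose the accepted set $A$ is a proper subset of $S$. Let $j\in S\setminus A$ have the largest absolute coefficient, and put $M=\tau|\zeta_j|$. In both cases, the hypothesis on the coefficients gives $M\ge3c$. The columns in $A$ contribute nothing to any score. By the triangle inequality and (A.15),
$$
Z_j^A(Y)\ge(1-o(1))M-c\ge\big(\tfrac23-o(1)\big)M ,
$$
while every $i\notin S$ has
$$
Z_i^A(Y)\le c+o(M)\le\big(\tfrac13+o(1)\big)M .
$$
For large $n$, the largest score therefore belongs to a member of $S\setminus A$ and exceeds $c$. The algorithm continues in this way until $A=S$. At that point $Z_i^S(Y)=Z_i^S(\varepsilon)\le c$ for every remaining $i$, and it stops. ∎
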